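# The spline estimator in the single index model with a nonsmooth link function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction in a single index model can be estimated by fitting cubic smoothing splines and solving a Lagrange equation on the unit sphere. The existing theory for this penalized least squares estimator (PLSE) needs a link function with two derivatives and a penalty parameter $\mu_n$ growing at least like $n^{1/5}$. We prove that with a *fixed* penalty parameter the PLSE is $\sqrt n$ convergent for every nonconstant bounded measurable link function that has a square integrable derivative near the two endpoints of its domain. Elsewhere the link may be discontinuous, it need not be monotone, and the covariates need not be elliptically symmetric. If $n^{-1/3}\ll\mu_n\ll1$ and the errors are homoscedastic, the PLSE attains the information bound at each of these links: it is efficient if the information is finite, and its error is $o_p(n^{-1/2})$ otherwise. This property fails at both ends of the range. For each penalty sequence allowed by the existing theory, $\sqrt n$ convergence can fail even for a strictly increasing, continuously differentiable link.

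*AMS subject classifications:* Primary 62G05, 62G20; secondary 62G08.

*Keywords:* single index model, smoothing splines, Lagrange equation, discontinuous link, undersmoothing.

## 1. Introduction

In the single index model a response $Y$ depends on a covariate $X\in\mathbb R^d$, $d\ge2$, through one linear combination of its components:
$$Y=\psi_0(\alpha_0^TX)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0 .$$
The link function $\psi_0$ is unknown, and the unit vector $\alpha_0$ has to be estimated from $n$ independent copies of $(X,Y)$. The *penalized least squares estimator* (PLSE) $\hat\alpha_n$ is found by minimizing
$$\sum_{i=1}^n\{Y_i-f(\alpha^TX_i)\}^2+\mu_n\int f''(u)^2\,du\tag{1.1}$$
over unit vectors $\alpha$ and functions $f$. A minimizer exists [12, Theorem 1], and for fixed $\alpha$ the best $f$ is a natural cubic spline $\hat\psi_{n,\alpha}$. The sign of $\hat\alpha_n$ is not determined by (1.1), and we take $\hat\alpha_n^T\alpha_0\ge0$. Differentiating in $\alpha$ and eliminating the Lagrange multiplier shows that $\hat\alpha_n$ solves
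$$(I-\alpha\alpha^T)\sum_{i=1}^n\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\}\,\hat\psi_{n,\alpha}'(\alpha^TX_i)\,X_i=0 .\tag{1.2}$$
Groeneboom [8] defines and computes the PLSE by this equation. Our results concern the solution that minimizes (1.1).

Kuchibhotla and Patra [12] proved that the PLSE is asymptotically normal, and efficient for homoscedastic errors, if $\int\psi_0''^2<\infty$ and
$$n^{1/5}=O(\mu_n),\qquad \mu_n=o(n^{1/2}).\tag{1.3}$$
The same conditions are used in [8]. The kernel methods of [9, 10, 11] also assume two or more derivatives. The recent analysis of fixed bandwidths in [20] assumes six derivatives and normal covariates.

Shape constraints are attractive because they can make tuning unnecessary. The simple score estimator of [1, 2, 8] has no tuning parameter and is $\sqrt n$ convergent for monotone, continuously differentiable links, but it is in general not efficient. Its efficient version uses a second derivative and a bandwidth.

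Other methods put the burden on the covariates. Linear least squares works for nonsmooth links if $X$ is elliptically symmetric and $Y$ is correlated with the index; see [6, 13] and Section 3 of [8]. Average derivative estimators [15] need a nonzero average derivative and a covariate density whose smoothness increases with $d$.

In the simulations of [8] the PLSE did better than all its competitors. The penalty parameter was $0.1$ for sample sizes from $100$ to $1000$, and the same value still worked for $n=2000$. A constant $\mu_n$ in (1.1) lies far below the range (1.3).

Our aim is to show that this choice of penalty gives much more than the range (1.3) does. Under the conditions of Section 3 we prove the following.

1. If $\mu_n$ is constant, or more generally if $n^{-1/3}\ll\mu_n=O(1)$, then $\hat\alpha_n-\alpha_0=O_p(n^{-1/2})$ for every nonconstant bounded measurable link that is regular near the two endpoints of the range of the index (Theorem 5.1).
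2. The same estimator is efficient for homoscedastic errors as soon as the information is finite (Theorem 6.1). If the information is infinite and $\mu_n\to0$, its error is $o_p(n^{-1/2})$.
3. Neither end of the range $n^{-1/3}\ll\mu_n\ll1$ can be included without losing one of the properties in 2. If $\mu_n\to\infty$, property 1 is lost as well (Theorems 7.1 and 7.2).

So, away from the endpoints, $\psi_0$ can be a step function, a nowhere differentiable function, or the indicator of a Cantor set of positive measure. We know of no earlier $\sqrt n$ result for this class of links. Property 2 is the analogue of Stone's theorem [16] for a center of symmetry, where the variance $1/\infty$ is read as $0$.

The proof builds on Lemma 6.1 of [8] and the related least favorable path of [12], in which the argument of the spline is perturbed by $\mathbb E(X\mid\alpha^TX)$. This bounds the bias of (1.2) by the penalty term. For a rough link that bound can be much larger than $n^{-1/2}$. The new point is that the curvature of the criterion in $\alpha$ then grows in proportion, and the ratio of bias to curvature is always $O(\sqrt{\mu_n/n})$.

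## 2. An illustrative example

We use the notation
$$U=\alpha_0^TX,\quad Z=(I-\alpha_0\alpha_0^T)X,\quad m(u)=\mathbb E(Z\mid U=u),\quad W=Z-m(U),\quad h=(\mu_n/n)^{1/4}.$$
The number $h$ acts as the bandwidth of the spline. Up to a scale factor, an index close to the true one has the form
$$U_t=U+t^TZ=U+t^Tm(U)+t^TW,\qquad t\perp\alpha_0 .$$

Let $X$ be uniform on an ellipsoid that does not have $\alpha_0$ as a principal axis. Then $m$ is affine with slope $m'\ne0$. Replacing $U$ by $U_t$ blurs the link by $t^TW$ and stretches it by the factor $1+t^Tm'$.

The following heuristic, which is not used in the proofs, compares the two effects. Treat the density of $U$ as constant. An oscillation of the link with frequency $\omega$ and unit energy lowers the criterion by about $s=1/(1+h^4\omega^4)$ per observation. Blurring reduces this gain by a multiple of $|t|^2\omega^2s$. Stretching changes it by a multiple of $(t^Tm')h^4\omega^4s^2$, which is linear in $t$ and causes a bias. But
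$$h^4\omega^4s^2\le\tfrac12h^2\cdot\omega^2s\qquad\text{for every }\omega .$$
So we expect a bias of order at most $h^2=\sqrt{\mu_n/n}$, however the energy of the link is spread over the frequencies.

For $\psi_0=1_{(u_0,\infty)}$, Theorem 7.1 confirms that this is the exact order of the error. It is $n^{-2/5}$ for the smallest penalty in (1.3), $n^{-1/2}$ for a fixed penalty, and close to $n^{-2/3}$ if $\mu_n$ is slightly larger than $n^{-1/3}$.

## 3. Conditions and inequalities for the empirical measure

Let $[a,b]$ be the support of $U$ and $g$ its density. We write $H^k$ for the Sobolev space of functions with $k$ square integrable derivatives. The penalty $\mu_n$ is nonrandom.

**A1.** The density $p$ of $X$ lies between two positive multiples of a log-concave density with compact support $\mathcal X$.

**A2.** The function $m$ has a Lipschitz derivative on $(a,b)$.

**A3.** On each compact subinterval of $(a,b)$ there is a representation
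$$\mathbb E\{\varphi(Z)\mid U=u\}=\int\varphi(\zeta(u,v))\,q(u,v)\,d\pi(v),$$
where $\pi$ is a probability measure, and $\zeta$ and $q\ge0$ are bounded and have two bounded derivatives in $u$.

**A4.** Given $U$, the error $\varepsilon$ is independent of $X$, has mean zero, and satisfies $\mathbb E\{\exp(\varepsilon^2/C)\mid U\}\le2$ for a constant $C$.

**A5.** The link $\psi_0$ is bounded, measurable and not a.e. constant on $[a,b]$. For some $\delta>0$ it belongs to $H^1[a,a+\delta]$ and to $H^1[b-\delta,b]$.

**Remark 3.1.** Conditions A1–A3 hold for every strictly positive $C^\infty$ density on a closed ellipsoid, however skew it is. The sections of the ellipsoid are parametrized by $\zeta=m_0(u)+\varrho v$, with $m_0$ affine, $\varrho=\sqrt{(u-a)(b-u)}$ and $\pi$ uniform on a centered ellipsoid. Moreover, $m$ is a smooth function of $(u,\varrho)$ that is even in $\varrho$, and hence is smooth in $u$. Condition A3 also holds, with $\zeta=v$, if $p\in C^2(\mathbb R^d)$. Condition A4 covers independent sub-Gaussian errors and binary responses.

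Put $\eta_n=(nh^3)^{-1/2}=(n^{1/3}\mu_n)^{-3/8}$. We always assume $h\to0$ and one of the following:

- the *main case*: $\eta_n\to0$, and we put $\rho_n=h$;
- the *critical case*: $\eta_n$ has a finite positive limit, and we put $\rho_n=n^{-2/5}=o(h)$.

The critical case is only needed for Theorem 7.2.

The symbol $\lesssim$ denotes an inequality up to a nonrandom constant independent of $n$. For random quantities it is meant to hold with probability tending to one, simultaneously for all directions and test functions involved. The symbols $O_p$ and $o_p$ are uniform in the same sense. We write $\theta_n$ for a nonrandom sequence of the form $\eta_n+o(1)$, which may be enlarged from line to line. The empirical measure is $\mathbb P_n$, and $P$ denotes integration over $(X,Y)$ with estimated functions held fixed.

Let $|x|\le L$ on $\mathcal X$. Sobolev norms and the $L_2$ norm $\|\cdot\|$ are taken on $[-3L,3L]$, or on $\mathbb R$ for functions in $L_2(\mathbb R)$. The $L_2$ norm on an interval $K$ is $\|\cdot\|_K$. Define
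$$\|\phi\|_{n,\alpha}^2=\mathbb P_n\phi(\alpha^TX)^2+h^4\|\phi''\|^2,\qquad [\chi]_n^2=\mathbb P_n\chi(U)^2+h^2\|\chi'\|^2,$$
$$\Delta_t\chi=\chi(U_t)-\chi(U),\qquad R_t\chi=\Delta_t\chi-t^TZ\,\chi'(U).$$
For $\alpha=\alpha_0+t$ we write $\|\phi\|_{n,t}$.

Fix compact intervals $K_0\subset K_1\subset K$ in $(a,b)$, each in the interior of the next. We take $K_0$ so large that its interior contains $[a+\delta,b-\delta]$ and the support of a smooth function $\varphi_0$ with $\int\psi_0\varphi_0'\ne0$. Choose an affine map $z(u)\perp\alpha_0$ such that the segment $\{u\alpha_0+z(u):u\in K\}$ is interior to $\mathcal X$. Let $\mathcal B$ be a compact convex neighborhood of the segment, also interior to $\mathcal X$. Then $p$ is bounded below near $\mathcal B$, and $(\alpha_0+t)^T\mathcal B$ contains a fixed neighborhood of $K$ if $|t|\le t_0$. Here and below $t_0$ is a sufficiently small constant.

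**Lemma 3.1.** *Let $1\le|\alpha|\le2$, $|t|\le h$, $\phi\in H^2$ and $\chi\in H^1$. Then:*

(i) $h^2\|\phi\|_{H^2}\lesssim\|\phi\|_{n,\alpha}$ *and* $\int_{\alpha^T\mathcal B}(\phi^2+h^2\phi'^2)\lesssim\|\phi\|_{n,\alpha}^2$.

(ii) $\|\chi\|_K\lesssim[\chi]_n\lesssim\|\chi\|+h\|\chi'\|$ *and* $\mathbb P_n(\Delta_t\chi)^2\lesssim|t|h\|\chi'\|^2$. *Hence* $\mathbb P_n\chi(U_t)^2\lesssim[\chi]_n^2$ *and* $\mathbb P_n(\Delta_t\phi)^2\lesssim|t|^2[\phi']_n^2$.

(iii) $h^2\,\mathbb P_n[(1+\varepsilon^2)\phi'(U)^2]\lesssim\|\phi\|_{n,t}^2$. *Hence* $h[\phi']_n\lesssim\|\phi\|_{n,t}$.

*Proof.* By the Vapnik–Chervonenkis bounds for relative deviations [5, Theorem 5.1], with probability tending to one,
$$\tfrac12PE-C\log n/n\le\mathbb P_nE\le2PE+C\log n/n\tag{3.1}$$
for all intersections $E$ of at most four half-spaces. Furthermore, if an interval $J$ of length $O(h)$ contains points $v_1,v_2$ at distance at least $h$, Taylor's formula gives
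$$\sup_J(\phi^2+h^2\phi'^2)\lesssim\phi(v_1)^2+\phi(v_2)^2+h^3\int_J\phi''^2 .\tag{3.2}$$

(i) The function $\phi$ differs from an affine function $\ell$ by $O(\|\phi''\|)$, uniformly and in $H^2$. Also $\|\ell\|_{H^2}^2\lesssim\mathbb P_n\ell(\alpha^TX)^2$, since the sample covariance matrix has a nonsingular limit. This gives the first bound. For the second, cover $\alpha^T\mathcal B$ by consecutive intervals of length $3h$. By (3.1), their first and last thirds contain $\gtrsim nh$ of the points $\alpha^TX_i$. Average (3.2) over these points, multiply by $h$, and sum.

(ii) By (3.1), intervals of length $h$ contain a fraction $\lesssim h$ of the $U_i$, and a fraction $\asymp h$ if they meet $K$. On such an interval $J$ the squared oscillation of $\chi$ is at most $h\int_J\chi'^2$. This proves the first statement. For the second use $(\Delta_t\chi)^2\le L|t|\int_{|v-U|\le Lh}\chi'(v)^2dv$. For the last use $\Delta_t\phi=\int_0^1t^TZ\phi'(U_{st})\,ds$.

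(iii) Divide $[a,b]$ into equal cells $J_j$ of length $\asymp h$, but at least $(2L+1)h$, and let $p_j=P\{U\in J_j\}\lesssim h$. Let $j'$ and $j''$ be one and three steps from $j$ in the direction of the midpoint of $[a,b]$. By A1, $g$ is comparable to a log-concave density $\bar g$, so $p_j\lesssim p_{j'}\wedge p_{j''}$.

Call $J_j$ heavy if $p_j\ge C_1\log n/n$, with $C_1$ large. For all heavy cells, Bernstein's inequality and (3.1) give
$$\mathbb P_n[(1+\varepsilon^2)1_{J_j}(U)]\lesssim p_j\lesssim\mathbb P_n\{U\in J_{j'}\}\wedge\mathbb P_n\{U\in J_{j''}\}.$$
Average (3.2) over the values of $U_t$ at the observations in $J_{j'}$ and $J_{j''}$, multiply by $p_j$, and sum. This bounds the contribution of the heavy cells.

Among the other cells in the left half of $[a,b]$, take the one closest to the midpoint. It contains a point $u_1$ with $\bar g(u_1)\lesssim\log n/(nh)=o(n^{-1/2})$. By log-concavity, $\bar g(u)\le\bar g(u_1)e^{-c(u_1-u)\log n}$ for $u\le u_1$. The right half is similar. So the cells that are not heavy have total probability $\lesssim1/(nh)+\log n/n\lesssim h^2$. By Chebyshev's inequality their empirical mass, weighted by $1+\varepsilon^2$, is also $\lesssim h^2$. This suffices, since $h^4\|\phi'\|_\infty^2\lesssim\|\phi\|_{n,t}^2$ by (i). ∎

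**Lemma 3.2.** *Let $\xi$ be a function of $(X,Y)$, which may depend on $n$.*

(i) *If $\mathbb E(\xi\mid U)=0$ and $\mathbb E(\xi^4\mid U)\lesssim1$, then $|\mathbb P_n[\xi\chi(U)]|\lesssim\eta_nh[\chi]_n$ and $|\mathbb P_n[\xi\phi(U)]|\lesssim\eta_nh\|\phi\|_{n,0}$.*

(ii) *If $\xi=0$ for $U\notin K$, then $|(\mathbb P_n-P)[\xi\chi(U)]|\le O_p(\eta_nh)(P\xi^2)^{1/2}(\|\chi\|_K+h\|\chi'\|_K)$.*

(iii) *If $P\xi^2\lesssim1$, then $|(\mathbb P_n-P)[\xi\Delta_t\chi]|$ is at most $o_p(h^2)\|\chi'\|$ for $|t|\le\rho_n$, and at most $O_p(\eta_nh)|t|\,\|\chi'\|$ for $h\le|t|\le t_0$. If $\xi=0$ for $U\notin K_0$, one can replace $\|\chi'\|$ by $\|\chi'\|_K$.*

(iv) $|\mathbb P_n[\varepsilon\phi(\alpha^TX)]|\le O_p(\eta_nh)\|\phi\|_{n,\alpha}$ *for* $1\le|\alpha|\le2$.

*Proof.* Note that $\eta_nh=(nh)^{-1/2}$.

(i) Both norms are Hilbert norms, with a derivative of order $k=1$ or $2$. The squared supremum over the unit ball is $n^{-1}\sum_{i,j}S_{ij}\xi_i\xi_j$, where $0\le S\le I$ is the smoother matrix of the norm. Given the $U_i$, the sum has mean and variance $\lesssim\operatorname{tr}S$. By Chebyshev's inequality it suffices to show $\operatorname{tr}S\lesssim1/h$.

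We have $\operatorname{tr}S=\sum_l\mathbb P_ne_l(U)^2$ for an orthonormal basis $(e_l)$. Project each $e_l$ in $L_2(\mathbb P_n)$ on the piecewise polynomials of degree less than $k$ on cells of length $h$. By Bessel's inequality, the projections contribute at most the dimension, which is $O(1/h)$. The residuals are no larger in $L_2(\mathbb P_n)$ than the cellwise Taylor remainders. They also contribute $O(1/h)$, since the Taylor remainder at a point is a functional of squared norm $O(1/h)$.

(ii) For the squared norm $\|\chi\|_K^2+h^2\|\chi'\|_K^2$, point evaluations have squared norm $O(1/h)$. So our functional has expected squared norm $\lesssim P\xi^2/(nh)$.

(iii) Write $\Delta_t\chi=\int\chi'(v)(1\{v\le U_t\}-1\{v\le U\})\,dv$. For fixed $v$, the functions $\xi(1\{v\le U_t\}-1\{v\le U\})$, $|t|\le\rho$, form a VC class with envelope $F_v=|\xi|1\{|U-v|\le L\rho\}$. The supremum of $|\mathbb P_n-P|$ over this class has second moment $\lesssim PF_v^2/n$ [19, Theorem 2.14.1]. Integrating over $v$, we find that
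$$\Gamma(\rho)=\sup\{|(\mathbb P_n-P)[\xi\Delta_t\chi]|:|t|\le\rho,\ \|\chi'\|\le1\}$$
satisfies $\mathbb E\Gamma(\rho)^2\lesssim\rho/n$. Now use $\rho_n/n=o(h^4)$ and $\sum_{j\ge0}\mathbb E\Gamma(2^jh)^2/(2^jh)^2\lesssim1/(nh)$. The last statement holds because $U\in K_0$ implies $U_t\in K$.

(iv) The functions $\phi(\alpha^Tx)$ with $\|\phi\|_{H^2}\le1$ are uniformly bounded and have $s$-entropy $O(s^{-1/2})$ in the supremum norm. For such a class and sub-Gaussian errors, Lemma 8.4 of [17], applied given the $X_i$, states that
$$|\mathbb P_n[\varepsilon\phi(\alpha^TX)]|\le O_p(n^{-1/2})\{\mathbb P_n\phi(\alpha^TX)^2\}^{3/8}.$$
Rescale $\phi$ and use Lemma 3.1(i). ∎

## 4. The smoothed link function and the curvature of the criterion

A rough link cannot be approximated by smooth functions with a negligible error. We therefore choose an approximation whose error is essentially a fourth derivative. This error can later be combined with the penalty. Let $k$ be a smooth symmetric density on $[-1,1]$, and $k_s=s^{-1}k(\cdot/s)$.

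**Lemma 4.1.** *There are nonrandom functions $f_1\in H^4$, supported in $K_0$, and $f_2\in H^3$, depending on $n$, such that on $[a,b]$*
$$\psi_0=f_0+\kappa+\beta,\qquad f_0=f_1+f_2,\qquad\kappa=h^4f_1^{(4)}/g,$$
*with the following properties.*

(i) $P\beta(U)^2=o(h^2)$, $P\kappa(U)^2=o(1)$, $\|f_0\|_\infty\lesssim1$ *and* $h^2\|f_1\|_{H^2}=o(1)$.

(ii) $\|f_2\|_{H^1}\lesssim1$ *and* $h\|f_2''\|+h^2\|f_2'''\|=o(1)$.

(iii) *If $\psi_0\in H^1[a,b]$, then $f_1=0$ and $f_2'\to\psi_0'$ in $L_2[a,b]$. Otherwise $\|f_1'\|\to\infty$.*

*Proof.* Write $\psi_0=\psi_1+\psi_2$, where $\psi_2\in H^1(\mathbb R)$ and $\psi_1$ is bounded with support in the interior of $K_0$. Take $\psi_1=0$ if $\psi_0\in H^1[a,b]$. Put $f_2=\psi_2*k_h$. Dominated convergence for the Fourier transforms gives (ii), $\|\psi_2-f_2\|=o(h)$ and $\|\psi_2'-f_2'\|\to0$.

Let $\tilde g=g$ on $K_0$ and $\tilde g=1$ elsewhere, and let $\tilde f$ minimize
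$$\int\{\tilde g(\psi_1-f)^2+h^4f''^2\}\tag{4.1}$$
over $H^2(\mathbb R)$. The minimum tends to zero, and $h^4\tilde f^{(4)}=\tilde g(\psi_1-\tilde f)$. By interpolation, $h^j\|\tilde f^{(j)}\|=o(1)$ for $1\le j\le4$.

Put $f_1=\chi_0\tilde f$, where $\chi_0$ is smooth, supported in $K_0$, and equal to $1$ on the support of $\psi_1$. Then
$$\psi_1-f_1-\kappa=h^4\{\chi_0\tilde f^{(4)}-(\chi_0\tilde f)^{(4)}\}/g .$$
The right side contains derivatives of $\tilde f$ of order at most three, so its norm is $o(h)$. If $\|f_1'\|$ is bounded along a subsequence, then the $L_2$ limit $\psi_1$ belongs to $H^1$. This proves (iii).

It remains to bound $\tilde f$ uniformly, for which we use exponential weights of Agmon type. Fix $u_0$ and let $w_0(u)=\exp\{-\vartheta(1+(u-u_0)^2/h^2)^{1/2}\}$, $0<\vartheta\le1$. Put $M^2=\int w_0(\tilde f^2+h^2\tilde f'^2+h^4\tilde f''^2)$. Multiply the equation for $\tilde f$ by $w_0\tilde f$ and integrate by parts. Using (3.2) for the first derivative, we get
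$$M^2\lesssim\int w_0(\tilde g\tilde f^2+h^4\tilde f''^2)\lesssim(h/\vartheta)^{1/2}M+\vartheta M^2 ,$$
with constants independent of $\vartheta$. For small fixed $\vartheta$ this gives $M^2\lesssim h$. By (3.2), $\tilde f(u_0)^2\lesssim M^2/h\lesssim1$. ∎

From now on $\kappa$ and $\beta$ are evaluated at $U$. With $\mathcal F$ the unitary Fourier transform, define
$$\Omega_t(\varphi)=\int\min(1,|t|^2\omega^2)\,|\mathcal F\varphi(\omega)|^2d\omega,\qquad D(t)=|t|^2+\Omega_t(f_1)+h^4\Omega_t(f_1''),$$
$$I_n=1+\|f_1'\|^2+h^2\|f_1''\|^2 .$$
If $|t|\le h$, then $|t|^2\omega^2(1+h^2\omega^2)\le2\min(1,|t|^2\omega^2)(1+h^4\omega^4)$ for all $\omega$. Since $D$ increases with $|t|$,
$$(|t|\wedge h)^2I_n\lesssim D(t).\tag{4.2}$$

For $\phi\in H^2$ put
$$\Phi=\Delta_tf_0+\phi(U_t),\qquad B(t,\phi)=h^4\|\phi''\|^2-2P[\kappa\,\Delta_t(f_1+\phi)],$$
$$G=\mathbb P_n\Phi^2+B(t,\phi),\qquad N=D(t)+\|\phi\|_{n,t}^2 .$$
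We will see that $G$ is the leading part of the criterion. The next lemma is the rigorous form of the comparison in Section 2.

**Lemma 4.2.** *For $|t|\le t_0$ and $\phi,\chi\in H^2$:*

(i) $|P[\kappa w\,\Delta_t\chi]|\lesssim D(t)^{1/2}h^2\|\chi\|_{H^2}$, *if $w$ is $1$ or a component of $Z$;*

(ii) $\mathbb P_n(\Delta_tf_0)^2\lesssim D(t)$;

(iii) $G\ge cN-Ch^2|t|I_n$ *with probability tending to one, for constants $c,C>0$.*

*Proof.* *Step 1: proof of (i).* Let $H(u)=\mathbb E(w\Delta_t\chi\mid U=u)$. The maps $u\mapsto u+st^T\zeta(u,v)$, $0\le s\le1$, have derivative $1+O(|t|)$. So differentiating the representation in A3 gives
$$\|H'\|_K\lesssim|t|\,\|\chi\|_{H^2},\qquad\|H''\|_K\lesssim\|\chi\|_{H^2}.$$
The function $\bar f=f_1''*k_{|t|}$ is supported in $K_1$ and satisfies $|t|^2\|\bar f'\|^2+\|f_1''-\bar f\|^2\lesssim\Omega_t(f_1'')$. Now (i) follows from
$$P[\kappa w\Delta_t\chi]=h^4\int f_1''H''=h^4\int(f_1''-\bar f)H''-h^4\int\bar f'H'.$$

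*Step 2: the effect of blurring.* Let $e=t/|t|$ and $y=e^TZ$, so that $U_t=U+|t|y$. The density of $(U,y)$ is bounded above. For some $c_0>0$ it is bounded below near
$$\Pi=\{(u,y):u\in K,\ |y-e^Tz(u)|\le c_0\},$$
uniformly in $e$. Suppose $u\in K_1$, $|y-e^Tz(u)|\le c_0/2$ and $|s|\le c_0|t|/4$. Then $(u,y)$ and $(u+s,y-s/|t|)$ both lie in $\Pi$ and give the same value of $u+|t|y$. Hence, for any functions $F$ and $\varphi$,
$$\iint_\Pi\{F(u+|t|y)-\varphi(u)\}^2du\,dy\gtrsim M_t(\varphi):=\frac1{|t|}\int_{|s|\le c_0|t|/4}\|\varphi(\cdot+s)-\varphi\|_{K_1}^2\,ds .\tag{4.3}$$

If $\varphi$ is supported in $K_0$, then $M_t(\varphi)\asymp\Omega_t(\varphi)$ by Plancherel's theorem. Moreover,
$$\int\{f_0(u+s)-f_0(u)\}\varphi_0(u)\,du=-s\Big\{\int\psi_0\varphi_0'+o(1)\Big\}+O(s^2),$$
so $M_t(f_0)\gtrsim|t|^2$. Since $M_t(f_2)\lesssim|t|^2$, it follows that
$$M_t(f_0)\gtrsim|t|^2+\Omega_t(f_1).\tag{4.4}$$

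*Step 3: the penalty.* Let $f=f_1+\phi$ and $\mathcal Tf(u)=\mathbb E\{f(U_t)\mid U=u\}$. By the definition of $\kappa$,
$$h^{-4}B(t,\phi)=\|f''\|^2-2\int f_1''\,(\mathcal Tf)''+\|f_1''\|^2 .$$
Since $\int q\,d\pi=1$, the $u$-derivatives of $q$ have $\pi$-integral zero. Differentiation and a change of variables in A3 therefore give
$$\|(\mathcal Tf)''-\mathcal T(f'')\|_K\lesssim|t|\,\|f\|_{H^2},\qquad\int_K\mathcal T(f''^2)\le(1+C|t|)\|f''\|^2 .$$
So we can complete the square:
$$h^{-4}B(t,\phi)\ge\int_K\mathbb E\big[\{f''(U_t)-f_1''(U)\}^2\mid U=u\big]du-C|t|\big(\|f_1\|_{H^2}^2+\|\phi\|_{H^2}^2\big).$$
By (4.3) and Lemma 3.1(i),
$$B(t,\phi)\ge ch^4\Omega_t(f_1'')-C|t|\big(h^2I_n+\|\phi\|_{n,t}^2\big).\tag{4.5}$$

*Step 4: the sum of squares.* Cover $[-L,L]^2$ in the $(u,y)$-plane by a grid of squares $Q$ of side $\tau=n^{-2/5}=o(h)$. By (3.1), each square has empirical mass $\lesssim\tau^2$, and those meeting $\Pi$ have mass $\asymp\tau^2$.

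The squared oscillation of $F(u+|t|y)$ on $Q$ is at most $2\tau\int_{J_Q}F'^2$, where $J_Q$ is the range of $u+|t|y$ on $Q$. Each point belongs to $O(1/\tau)$ of the intervals $J_Q$. By Lemma 3.1(i),
$$\sum_{Q\cap\Pi\ne\emptyset}\tau^2\operatorname{osc}_Q^2\phi(u+|t|y)\lesssim(\tau/h)^2\|\phi\|_{n,t}^2 .$$
In the same way $\sum_Q\tau^2\operatorname{osc}_Q^2\Delta_tf_0\lesssim\tau^2\|f_0'\|^2$. Writing $\Delta_tf_0=|t|y\int_0^1f_0'(u+s|t|y)\,ds$, we can also bound this sum by a multiple of $\tau^2|t|^2\|f_0'\|_{H^1}^2$. Use the first bound if $|t|\ge h$ and the second if $|t|\le h$. By (4.2) the sum is $\lesssim(\tau/h)^2D(t)$ in both cases.

The integral of $(\Delta_tf_0)^2$ over the grid is $\lesssim D(t)$, so (ii) follows. We also get $\iint_\Pi\Phi^2\lesssim\mathbb P_n\Phi^2+o(1)N$. Since $\Phi=(f_0+\phi)(U_t)-f_0(U)$, (4.3) and (4.4) yield
$$|t|^2+\Omega_t(f_1)\lesssim\mathbb P_n\Phi^2+o(1)N .\tag{4.6}$$

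*Step 5: proof of (iii).* Let $\bar G=G+C\{h^2|t|I_n+(|t|+o(1))N\}$, with $C$ large. By (4.5) and (4.6), $D(t)+\mathbb P_n\Phi^2\lesssim\bar G$. By (ii), also $\mathbb P_n\phi(U_t)^2\lesssim\bar G$. Finally, by (i), Lemma 3.1(i), and (4.5) with $\phi=0$,
$$h^4\|\phi''\|^2=B(t,\phi)-B(t,0)+2P[\kappa\Delta_t\phi]\lesssim\bar G+D(t)^{1/2}\|\phi\|_{n,t}.$$
Together these bounds give $N\lesssim\bar G$. This implies (iii) if $t_0$ is small enough. ∎

## 5. Consistency and $\sqrt n$ convergence of the PLSE

We first prove consistency in the main case. Let $\hat f=\hat\psi_{n,\hat\alpha_n}$. Comparing $(\hat\alpha_n,\hat f)$ with $(\alpha_0,f_0)$ in (1.1), and using Lemmas 3.2(iv) and 4.1, we get
$$\mathbb P_n\{\hat f(\hat\alpha_n^TX)-\psi_0(U)\}^2+h^4\|\hat f''\|^2\le o_p(1)\big(1+\|\hat f\|_{n,\hat\alpha_n}\big).$$
So $\|\hat f\|_{n,\hat\alpha_n}=O_p(1)$ and the left side is $o_p(1)$.

Let $\Theta$ be a smooth function supported in $\mathcal B$ whose integral over the hyperplane $\alpha_0^Tx=u$ is $\varphi_0(u)$. The vector $w=\nabla\Theta(X)/p(X)$ is bounded, and $P[w\psi_0(U)]=\alpha_0\int\psi_0\varphi_0'\ne0$. Integration by parts shows that $P[w\hat f(\hat\alpha_n^TX)]$ is a multiple of $\hat\alpha_n$.

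By Lemma 3.1(i), the supremum and variation of $\hat f$ on $\hat\alpha_n^T\mathcal B$ are $O_p(1/h)$. As half-spaces form a VC class, $(\mathbb P_n-P)[w\hat f(\hat\alpha_n^TX)]=O_p(n^{-1/2}/h)=o_p(1)$. So a multiple of $\hat\alpha_n$ tends to a nonzero multiple of $\alpha_0$, and $\hat\alpha_n\to\alpha_0$ in probability.

Our main result is the following.

**Theorem 5.1.** *Let A1–A5 hold, and let $n^{1/3}\mu_n\to\infty$ and $\mu_n/n\to0$. Then*
$$|\hat\alpha_n-\alpha_0|=O_p\Big(\frac1{\sqrt{nI_n}}+\sqrt{\frac{\mu_n}n}\Big),$$
*where $I_n\ge1$, and $I_n\to\infty$ if $\psi_0\notin H^1[a,b]$. In particular:*

(i) *If $\mu_n=O(1)$, then $\sqrt n(\hat\alpha_n-\alpha_0)=O_p(1)$.*

(ii) *If $\mu_n\to0$ and $\psi_0\notin H^1[a,b]$, then $\sqrt n(\hat\alpha_n-\alpha_0)\to0$ in probability.*

We outline the argument before giving the details. Write $\hat\alpha_n=(\alpha_0+\hat t)/|\alpha_0+\hat t|$ with $\hat t\perp\alpha_0$, so that $\hat\alpha_n-\alpha_0=\hat t+O(|\hat t|^2)$. Rescaling the argument of $f$ in (1.1) shows that $\hat t$ minimizes $Q_n(t)=\min_fF_n(t,f)$, where
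$$F_n(t,f)=\mathbb P_n\{Y-f(U_t)\}^2+(1+|t|^2)^{3/2}h^4\|f''\|^2 .$$
We first show that $|\hat t|\le h$. We then expand $F_n$ around the spline $\hat\psi=\hat\psi_{n,\alpha_0}$ at the true direction, with residual $r=Y-\hat\psi(U)$. The linear term is given by
$$S_n=\mathbb P_n[r\hat\psi'(U)Z],$$
which is $1/n$ times the left side of (1.2) at $\alpha_0$. This score is $O_p(\sqrt{I_n/n}+h^2I_n)$, whereas the curvature is at least of order $I_n$.

**Lemma 5.1.** *In the main case, $|\hat t|\le h$ with probability tending to one.*

*Proof.* Let $h\le|t|\le t_0$. We have $Y-f_0(U)=\varepsilon+\kappa+\beta$ and $h^4\int f_1''\phi''=P[\kappa\phi(U)]$. Hence $F_n(t,f_0+\phi)-F_n(0,f_0)$ is at least
$$G-2\Big\{P[\kappa\Delta_tf_2]-h^4\int f_2''\phi''+\mathbb P_n[\beta\Phi]+(\mathbb P_n-P)[(\varepsilon+\kappa)\Phi]\Big\}.$$
By Lemmas 4.1 and 4.2, the first three terms in braces are $o_p(h)N^{1/2}=o_p(N)$. The fourth equals
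$$(\mathbb P_n-P)[(\varepsilon+\kappa)\Delta_tf_0]+\mathbb P_n[\varepsilon\phi(U_t)]+(\mathbb P_n-P)[\kappa\phi(U)]+(\mathbb P_n-P)[\kappa\Delta_t\phi].$$
By Lemmas 3.1(i) and 3.2(ii)–(iv), this is at most $O_p(\eta_n)|t|\{h\|f_0'\|+\|\phi\|_{n,t}\}$ in absolute value, which is $o_p(N)$ by (4.2). Also $h^2|t|I_n\lesssim t_0N$ by (4.2).

For small $t_0$, Lemma 4.2(iii) now shows that, with probability tending to one, $Q_n(t)>F_n(0,f_0)$ for all such $t$. Consistency excludes $|\hat t|>t_0$. ∎

The next two lemmas hold in both the main and the critical case. Put
$$\nu=\hat\psi-f_0,\qquad\gamma=\hat\psi-f_1=f_2+\nu .$$
The function $\hat\psi''$ is continuous and piecewise linear, and vanishes outside $[a,b]$. The spline satisfies
$$\mathbb P_n[r\chi(U)]=h^4\int\hat\psi''\chi''=-h^4\int\hat\psi'''\chi',\qquad\chi\in H^2 ,\tag{5.1}$$
and the equality of the outer terms extends to $\chi\in H^1$.

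**Lemma 5.2.** *We have $\|\nu\|_{n,0}\lesssim\theta_nh$ and $h\|\gamma\|_{H^2}+h^2\|\gamma'''\|\lesssim\theta_n$. For $|t|\le\rho_n$ and $\phi\in H^2$,*
$$F_n(t,\hat\psi+\phi)-Q_n(0)=-2t^TS_n+G+2t^TP[\kappa f_1'(U)Z]+\mathrm{Rem},\tag{5.2}$$
*where $|\mathrm{Rem}|\lesssim\theta_n|t|N^{1/2}+o(1)N$.*

*Proof.* Taking $\chi=\nu$ in (5.1) gives
$$\|\nu\|_{n,0}^2=\mathbb P_n[(\varepsilon+\beta)\nu(U)]+(\mathbb P_n-P)[\kappa\nu(U)]-h^4\int f_2''\nu''\lesssim\theta_nh\|\nu\|_{n,0},$$
by Lemmas 3.1(i), 3.2(i)–(ii) and 4.1. This proves the bound for $\nu$, and Lemma 3.1(i) gives $h\|\gamma\|_{H^2}\lesssim\theta_n$.

For a function $V$ of $X$ define
$$\mathcal E[V]=\mathbb P_n[rV]-P[\kappa V]=(\mathbb P_n-P)[(\varepsilon+\kappa)V]+\mathbb P_n[\{\beta-\nu(U)\}V].$$
Let $w$ be a monomial in $Z$ of degree at most two, and take $V=w\chi(U_t)=w\chi(U)+w\Delta_t\chi$. Apply Lemma 3.2(i)–(iii) to the first term on the right, and the Cauchy–Schwarz inequality to the second. With Lemma 3.1(ii) we obtain
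$$|\mathcal E[w\chi(U_t)]|\lesssim\theta_nh[\chi]_n,\qquad|t|\le\rho_n,\ \chi\in H^1 .\tag{5.3}$$

By (5.1) and the definition of $\kappa$, $\mathcal E[\chi(U)]=-h^4\int\gamma'''\chi'$. For $\chi=\gamma''$ this gives $h^4\|\gamma'''\|^2\lesssim\theta_nh(\|\gamma''\|+h\|\gamma'''\|)$, and hence $h^2\|\gamma'''\|\lesssim\theta_n$.

Using (5.1) with $\chi=\phi$, we can write the left side of (5.2) as
$$\mathbb P_n(\Phi+\Delta_t\nu)^2+h^4\|\phi''\|^2-2t^TS_n-2\mathbb P_n[r(\Delta_t\phi+R_tf_1+R_t\gamma)]+O(|t|^2)h^4\|\hat\psi''+\phi''\|^2 .$$
The last term is $o(1)N$. Since $\mathbb P_n(\Delta_t\nu)^2\lesssim\theta_n^2|t|^2$ by Lemma 3.1, and $\mathbb P_n\Phi^2\lesssim N$, the contribution of $\Delta_t\nu$ belongs to Rem.

Taylor's formula with integral remainder, (5.3) and Lemma 3.1(iii) give
$$|\mathcal E[\Delta_t\phi]|\lesssim\theta_n|t|\,\|\phi\|_{n,t},\qquad|\mathcal E[R_t\chi]|\lesssim\theta_n|t|\min\{h[\chi']_n,\ |t|h[\chi'']_n\}.$$
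For $\chi=\gamma$ the minimum is $\lesssim|t|$. Split $f_1$ into its parts with frequencies $|\omega|>1/|t|$ and $|\omega|\le1/|t|$. Use the first term of the minimum for the high frequencies and the second for the low ones. By Lemma 3.1(ii) and $|t|\le h$, both are $\lesssim D(t)^{1/2}$. So we may replace $\mathbb P_n[r\,\cdot]$ by $P[\kappa\,\cdot]$.

Finally, $R_t\chi=\int_0^1t^TZ\,\Delta_{st}\chi'\,ds$, so by Lemma 4.2(i)
$$|P[\kappa R_t\chi]|\lesssim|t|\,D(t)^{1/2}h^2\|\chi'\|_{H^2}.\tag{5.4}$$
Thus $P[\kappa R_t\gamma]$ also belongs to Rem. The remaining terms are those in (5.2). ∎

**Lemma 5.3.** *We have $S_n=V_n+T_n$, where*
$$V_n=\mathbb P_n[r\hat\psi'(U)W]=O_p\big(\sqrt{I_n/n}\big),\qquad T_n=h^4\int\big(\tfrac32m'\hat\psi''^2+m''\hat\psi'\hat\psi''\big).$$
*Moreover $|T_n|+|P[\kappa f_1'(U)Z]|\lesssim h^2I_n$, and $|T_n|\lesssim\theta_n^2h^2$ if $\psi_0\in H^1[a,b]$.*

*Proof.* Extend $m$ beyond $[a,b]$ with a Lipschitz derivative. Apply (5.1) to the components of $m\hat\psi'$, and use $\int m\hat\psi''\hat\psi'''=-\frac12\int m'\hat\psi''^2$. This is the computation of Lemma 6.1 in [8], and it gives the formula for $T_n$. Hence
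$$|T_n|\lesssim h^4\|\hat\psi\|_{H^2}^2\lesssim h^4\|f_1\|_{H^2}^2+\theta_n^2h^2 .$$
The same integration by parts applies to $P[\kappa f_1'(U)Z]=h^4\int f_1''(mf_1')''$.

By A4, given all $(U_i,Y_i)$, the $W_i$ are independent, centered and bounded. So the conditional second moment of $V_n$ is $\lesssim n^{-1}\mathbb P_n[r^2\hat\psi'(U)^2]$. Since $\psi_0-f_0$ is bounded,
$$\mathbb P_n[r^2\hat\psi'(U)^2]\lesssim\mathbb P_n[(1+\varepsilon^2)f_0'(U)^2]+\mathbb P_n[(1+\varepsilon^2)\nu'(U)^2]+\|\hat\psi\|_{H^2}^2\,\mathbb P_n\nu(U)^2 .$$
The first term has expectation $\lesssim I_n$. The other two are $\lesssim I_n$ by Lemmas 3.1(iii) and 5.2. ∎

*Proof of Theorem 5.1.* By Lemma 5.1 we can apply (5.2) at the minimizer of $F_n$, where its left side is nonpositive. As $\theta_n\to0$ and $|t|\le N^{1/2}$, the remainder is $o(1)N$. Lemmas 4.2(iii) and 5.3 and (4.2) give
$$|\hat t|^2I_n\lesssim N\lesssim|\hat t|\,(|V_n|+h^2I_n).$$
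So $|\hat t|=O_p((nI_n)^{-1/2}+h^2)$. The statement about $I_n$ follows from Lemma 4.1(iii). ∎

## 6. Asymptotic normality and efficiency of the PLSE

For $\psi_0\in H^1[a,b]$ define
$$A=\mathbb E[\psi_0'(U)^2WW^T],\qquad\Sigma=\mathbb E[\varepsilon^2\psi_0'(U)^2WW^T],\qquad\Lambda_n=\sqrt n\,\mathbb P_n[\varepsilon\psi_0'(U)W].$$
On compact subintervals of $(a,b)$, both $g$ and the restriction of $\operatorname{Cov}(X\mid U=u)$ to $\alpha_0^\perp$ are bounded below. So $A$ is positive definite on $\alpha_0^\perp$. For the same reason, under A5 the condition $\psi_0\in H^1[a,b]$ just says that $\psi_0$ is absolutely continuous and $A$ is finite.

If the error variance is a constant $\sigma^2$, the efficient influence function in the model for the conditional mean is $A^-\varepsilon\psi_0'(U)W$, where $A^-$ is the Moore–Penrose inverse. The information bound is then $\sigma^2A^-$; see [14] and Section 4.1 of [12].

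**Theorem 6.1.** *Let A1–A5 hold with $\psi_0\in H^1[a,b]$, and let $n^{1/3}\mu_n\to\infty$ and $\mu_n=O(1)$. Then*
$$\sqrt n(\hat\alpha_n-\alpha_0)=A^-\Lambda_n+o_p(1).\tag{6.1}$$
*Hence $\sqrt n(\hat\alpha_n-\alpha_0)\to_dN_d(0,A^-\Sigma A^-)$, and the PLSE is efficient if the errors are homoscedastic.*

*Proof.* Now $f_1=\kappa=0$ and $D(t)=|t|^2$. Let $|t|\le n^{-2/5}=o(h)$. By Lemmas 3.1 and 4.1(ii), $\mathbb P_n(\Delta_t\phi)^2+\mathbb P_n(R_tf_2)^2=o_p(N)$. Put $\tilde\phi=\phi+t^Tmf_2'$. Since $h^2\|(mf_2')''\|=o(1)$, we have $N\asymp|t|^2+\|\tilde\phi\|_{n,0}^2$ and
$$G=\mathbb P_n\{t^TW\psi_0'(U)+\tilde\phi(U)\}^2+h^4\|\tilde\phi''\|^2+o_p(N).$$
Approximate $\psi_0'$ in $L_2$ by bounded functions and apply Lemma 3.2(i). This gives $\mathbb P_n[W\psi_0'(U)\tilde\phi(U)]=o_p(1)\|\tilde\phi\|_{n,0}$, so that $G=t^TAt+\|\tilde\phi\|_{n,0}^2+o_p(N)$. Minimizing (5.2) over $\phi$, we find
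$$Q_n(t)-Q_n(0)=-2t^TS_n+t^TAt+o_p(|t|^2).\tag{6.2}$$
Both $\hat t$ and $S_n$ are $O_p(n^{-1/2})$. Comparing $\hat t$ with $A^-S_n$ in (6.2) yields $\hat t=A^-S_n+o_p(n^{-1/2})$.

By Lemma 5.3, $T_n=o_p(h^2)=o_p(n^{-1/2})$. With all functions evaluated at $U$,
$$r\hat\psi'-\varepsilon\psi_0'=\varepsilon(f_2'-\psi_0')+\varepsilon\nu'+(\beta-\nu)\hat\psi' .\tag{6.3}$$
The three terms are $o_p(1)$ in $L_2(\mathbb P_n)$. This follows, respectively, from Lemma 4.1(iii), Lemma 3.1(iii), and $\|\hat\psi'\|_\infty\lesssim\theta_n/h$. Conditioning as in Lemma 5.3 gives $\sqrt nV_n=\Lambda_n+o_p(1)$. ∎

**Remark 6.1.** For homoscedastic errors, (6.2) also gives $n\{Q_n(0)-Q_n(\hat t)\}\to_d\sigma^2\chi^2_{d-1}$. So the level sets of the profiled criterion can be used as confidence sets for $\alpha_0$.

## 7. The two ends of the range of the penalty parameter

We need a lower bound for $|\hat t|$. Let $\bar I_n=1+\|f_1'\|^2+h^4\|f_1'''\|^2$, so that $I_n\lesssim\bar I_n$ and $D(t)\le|t|^2\bar I_n$. In (5.2) we have
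$$G+2t^TP[\kappa f_1'(U)Z]=\mathbb P_n\Phi^2+h^4\|\phi''\|^2-2P[\kappa\Delta_t\phi]-2P[\kappa R_tf_1].$$
By Lemma 4.2(i)–(ii) and (5.4), this is at most $C|t|^2\bar I_n$ for $\phi=0$, and at least $c\|\phi\|_{n,t}^2-C|t|^2\bar I_n$ for all $\phi$. So, in both the main and the critical case,
$$|Q_n(t)-Q_n(0)+2t^TS_n|\lesssim|t|^2\bar I_n,\qquad|t|\le\rho_n .$$
Comparing $\hat t$ with $t=2|\hat t|S_n/|S_n|$, or letting $t\to0$ if $\hat t=0$, we get
$$|S_n|\lesssim\bar I_n|\hat t|\qquad\text{whenever }|\hat t|\le\rho_n/2 .\tag{7.1}$$

**Theorem 7.1.** *Let $X$ be uniform on an ellipsoid that does not have $\alpha_0$ as a principal axis. Let A4 hold, and let $n^{1/3}\mu_n\to\infty$ and $\mu_n/n\to0$.*

(i) *If $\psi_0=1_{(u_0,\infty)}$ with $a<u_0<b$, then $\sqrt{n/\mu_n}\,|\hat\alpha_n-\alpha_0|$ is bounded away from $0$ and $\infty$ in probability.*

(ii) *If $\mu_n\to\infty$, there is a strictly increasing $\psi_0\in C^1[a,b]$ such that $\sqrt n|\hat\alpha_n-\alpha_0|\to\infty$ in probability along a subsequence.*

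So the conditions $\mu_n=O(1)$ and $\mu_n\to0$ in the two parts of Theorem 5.1 are necessary.

*Proof.* Here $m'$ is a nonzero constant, so $|T_n|\asymp h^4\|\hat\psi''\|^2$. The density $g$ is smooth on $(a,b)$. Let $\Theta$ be supported in $K_0$, with $\sum_{j\le4}h^j\|\Theta^{(j)}\|\lesssim1$, and use $\chi=h^2\Theta''/g$ in (5.1).

A variance bound for $Y-f_0(U)$ and Lemma 3.2(ii) for $\nu$ show that $(\mathbb P_n-P)[r\chi(U)]=O_p(n^{-1/2})$. Also $P[r\chi(U)]=h^2\int\psi_0\Theta''-h^2\int\hat\psi''\Theta$. Therefore
$$h^2\Big|\int\psi_0\Theta''\Big|\lesssim|T_n|^{1/2}+O_p(n^{-1/2}).\tag{7.2}$$

(i) Take $\Theta(u)=h^{-1/2}\Theta_0((u-u_0)/h)$, where $\Theta_0$ is smooth with compact support and $\Theta_0'(0)\ne0$. Then (7.2) gives $|T_n|\gtrsim h$. By Lemma 5.3, $I_n\gtrsim1/h$.

In Lemma 4.1 take $\psi_2$ smooth. Inserting $\bar\psi=\psi_1*k_h$ shows that the minimum of (4.1) is $O(h)$. Hence
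$$\|\tilde f-\bar\psi\|+h\|\bar\psi'\|+h^2\|\bar\psi''\|+h^2\|\tilde f''\|+h^4\|\tilde f^{(4)}\|\lesssim h^{1/2},$$
and interpolation gives $\bar I_n\lesssim1/h$. So $I_n\asymp\bar I_n\asymp1/h$ and $V_n=O_p(\eta_nh)=o_p(h)$. Now (7.1) gives $|\hat t|\gtrsim h^2$, and Theorem 5.1 gives $|\hat t|=O_p(h^2)$.

(ii) Take $\Theta(u)=\varphi(u)\sin(u/h)$, where $\varphi\ne0$ is a fixed smooth function with compact support in $(a,b)$. We may enlarge $K_0$ to contain this support. The functionals $F\mapsto n^{1/4}h^2\int F\Theta'$ on $C[a,b]$ have norms of order $n^{1/4}h=\mu_n^{1/4}\to\infty$. By the Banach–Steinhaus theorem they are unbounded at some $F$. Adding a constant to $F$ does not change their values, so we may assume $F>0$.

Let $\psi_0'=F$. By (7.2), $\sqrt n|T_n|\to\infty$ in probability along a subsequence. Since $\bar I_n=1$, $V_n=O_p(n^{-1/2})$ and $\sqrt n\rho_n\to\infty$, the result follows from (7.1). ∎

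At the lower end of the range, the noise in the derivative of the spline is no longer negligible in (1.2). A similar effect of small bandwidths is known for average derivative estimators [7]. Here it occurs for every link of finite information, including a linear one.

**Theorem 7.2.** *Let A1–A5 hold with $\psi_0\in H^1[a,b]$, and let $\varepsilon$ be independent of $X$ with variance $\sigma^2>0$. If $n^{1/3}\mu_n$ has a finite positive limit, then (6.1) does not hold.*

**Remark 7.1.** An estimator is regular and attains the information bound only if it is asymptotically linear with the efficient influence function [4], [18, Lemma 25.23]. So the PLSE is not efficient in this case.

*Proof.* We are in the critical case, with $f_1=0$, $\bar I_n=1$, and $|T_n|\lesssim h^2=o(n^{-1/2})$. Suppose (6.1) holds. Then (7.1) gives a constant $C$ such that
$$\sqrt n|V_n|\le C(|\Lambda_n|+1)\quad\text{with probability tending to one.}\tag{7.3}$$
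By Lemmas 3.1 and 5.2 and (3.2),
$$\|\nu\|_K\lesssim h,\qquad\|\nu'\|_K+h\|\nu''\|\lesssim1,\qquad\sup_K(|\nu|+h|\nu'|)\lesssim h^{1/2}.\tag{7.4}$$

We first show that $\|\nu'\|_K\gtrsim1$. Choose $\asymp1/h$ smooth functions $\chi_j$, supported on disjoint subintervals of $K$ of length $h$, with
$$P\chi_j(U)=0,\qquad P\chi_j(U)^2\asymp h,\qquad|\chi_j^{(l)}|\lesssim h^{-l}\quad(l\le3).$$
Let $\chi=\sum_js_j\chi_j$, where $s_j$ is the sign of $\mathbb P_n[\varepsilon\chi_j(U)]$. Given the $X_i$, the variables $|\mathbb P_n[\varepsilon\chi_j(U)]|$ are independent, with means $\asymp\sqrt{h/n}$ and variances $\lesssim h/n$. So $\mathbb P_n[\varepsilon\chi(U)]\gtrsim(nh)^{-1/2}\asymp h$. On the other hand, by (5.1),
$$\mathbb P_n[\varepsilon\chi(U)]=\mathbb P_n[\{\nu(U)-\beta\}\chi(U)]+h^4\int f_2''\chi''-h^4\int\nu'\chi'''\lesssim h\|\nu'\|_K+o_p(h).$$
Here we replaced $\nu$ by a constant on the support of each $\chi_j$, at a cost $\lesssim h\|\nu'\|_K$, and used $\sup_K|\nu|\sum_j|\mathbb P_n\chi_j(U)|=O_p(h^{3/2})$. This proves $\|\nu'\|_K\gtrsim1$.

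Next consider the Gram matrix of $\psi_0'(U)$ and $\nu'(U)$ for the measure $\varepsilon^21_K(U)\,d\mathbb P_n$.

- The first diagonal entry tends to $\sigma^2\int_K\psi_0'^2g>0$.
- The second is $\sigma^2\int_K\nu'^2g+O_p(n^{-1/2}/h)\asymp1$, because $\nu'^2$ has supremum and variation $\lesssim1/h$ on $K$.
- The off-diagonal entry is $\sigma^2\int_K\psi_0'\nu'g+o_p(1)$ by Lemma 3.2(ii). It tends to zero, as we see from (7.4) by approximating $\psi_0'g$ in $L_2(K)$ by smooth functions and integrating by parts.

So the eigenvalues of this matrix are bounded away from $0$ and $\infty$.

Now condition on all $(U_i,Y_i)$ and on the $W_i$ with $U_i\notin K$. The observations with $U_i\notin K$ then contribute a fixed vector to $(\Lambda_n,\sqrt nV_n-\Lambda_n)$. This vector is $O_p(1)$ by the proof of Lemma 5.3. Since $\sup_K|\hat\psi'|\lesssim h^{-1/2}$, (6.3) shows that the other observations contribute
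$$n^{-1/2}\sum_{U_i\in K}\big(\varepsilon_i\psi_0'(U_i)W_i,\ \varepsilon_i\nu'(U_i)W_i\big)+o_p(1).$$
The summands are conditionally independent, centered and uniformly $o_p(\sqrt n)$. The conditional covariance of the normalized sum is bounded above and below on $\alpha_0^\perp\times\alpha_0^\perp$.

By Lindeberg's theorem, $(\Lambda_n,\sqrt nV_n)$ therefore falls in any given nonempty open subset of this space with a probability that stays away from zero. For the set $\{(x,v):|x|<1,\ |v|>2C\}$ this contradicts (7.3). ∎

## 8. Conclusion

With a fixed penalty parameter, the spline estimator of the index is $\sqrt n$ convergent without any smoothness or shape restriction on the link in the interior of its domain. It is also efficient for homoscedastic errors whenever the information is finite. The penalty does not have to be adapted to the link or to the sample size. By comparison, the rate proved in [3] for the monotone least squares estimator is $n^{1/3}$, and the efficient score estimator of [2] uses a bandwidth and a second derivative.

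The reason is that roughness of the link increases the curvature of the criterion at least as fast as it increases the bias of the Lagrange equation. This leaves a bias of order at most $\sqrt{\mu_n/n}$. The penalties that are best for estimating a smooth link are too large to make this negligible, and penalties of order $n^{-1/3}$ let too much noise into the derivative.

The results have limits. They hold for each fixed link, and we do not claim uniformity. We need a square integrable derivative near the two endpoints, where the density of the index may vanish. The covariates are bounded, as in the theorems of [8] on the PLSE, so the normal design in the simulations of that paper is not covered. Condition A4 lets the error distribution depend on $X$ only through the index, which is more restrictive than in [12]. We have not treated $\mu_n=o(n^{-1/3})$, or the question whether a given search algorithm finds the minimum of (1.1).
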